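\documentclass{article}

\usepackage{amsfonts,amsthm,amssymb,amsmath,a4wide}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\OPT}{\mathit{OPT}_{\pi}}

\begin{document}

\title{A short proof of truthfulness for fixed-order cost sharing
  under dynamic speed-scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
When several users share a machine of adjustable speed, the best speeds depend
on how impatient the users are, which only they know. Dürr, Je{\.z} and Vásquez
gave a truthful mechanism for this problem, for a single machine with power
function $s^\alpha$, linear delay costs, and a job order fixed independently of
the announcements. Their proof differentiates the schedule and the charges with
respect to an announcement. We give a proof that consists of one application of
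the arithmetic--geometric mean inequality and one substitution. It rests on the
observation that their charge is exactly Clarke's pivot payment. The same
observation shortens the proof that the total charge lies between $1$ and
$\alpha+1$ times the energy cost.
\end{abstract}

\paragraph{Keywords:}
scheduling, speed-scaling, cost sharing, truthfulness, Vickrey--Clarke--Groves
mechanisms.

\section{Introduction}

A processor saves energy by slowing down, and its users pay for the saving by
waiting longer. The usual model for this trade-off, in which speed $s$ requires
power $s^\alpha$, goes back to Yao, Demers and Shenker~\cite{YDS}.

For weighted completion time on one machine, the best speeds for a given job
order have a closed form, and the choice of the order becomes a unit speed
scheduling problem with concave costs. This was found independently by Megow and
Verschae~\cite{MV}, under an energy budget, and by Vásquez~\cite{V}. Games in
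which the energy is billed to selfish users are studied
in~\cite{V,DJV,DJV2,AC}.

This note concerns the mechanism of Dürr, Je{\.z} and Vásquez~\cite{DJV}, which
runs the jobs in a fixed order and sets the speeds from the delay penalties
announced by the users. Their main result~\cite[Theorem~2]{DJV} says that
announcing the true penalty is a strictly dominant strategy. They prove it in
three stages. The optimal speeds are found from first-order conditions and a
Hessian. A technical lemma then differentiates the energy and the length of each
job with respect to an announcement. Finally, the player's cost is differentiated
and the lemma makes the unwanted terms cancel. The only other argument we know
of, given in~\cite[Theorem~4]{V} for a closely related charge, is a derivative
calculation of the same kind.

We replace the first stage by a single inequality, which also shows that the
optimal social cost is $\alpha$ times its energy part. Substituting this identity
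into the charge makes the other two stages unnecessary, because a player's cost
becomes the social cost up to a term that the player cannot influence. The proof
of the main result is thus the two paragraphs following
Theorems~\ref{thm:opt} and~\ref{thm:truth}, and it contains no derivative. We
also recover the remaining results of~\cite{DJV}, whose numbering we keep.

The ingredients are known. Aligning each player's cost with the social cost is
the idea of Vickrey, Clarke and Groves~\cite{Vi,C,G}; see~\cite{NR} for its use
over a restricted set of outcomes and~\cite{D} for its use in queues. The
identity between social cost and energy appears in~\cite{DJV} itself, in the
proof of the closing corollary. It is not used there for truthfulness, and VCG
mechanisms are mentioned only in a final remark on refunds. Our contribution is
to notice that the identity turns the charge into Clarke's payment, and to build
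the analysis on this. None of the cited results is assumed below.

\section{The Model}

We use the model of~\cite{DJV}, with any exponent $\alpha>1$. Each of $n$ players
owns one job, available at time $0$. Job $i$ has a public workload $w_i>0$ and a
private delay penalty $p_i>0$, and its owner announces a penalty $\hat p_i>0$.

A schedule consists of an order $\pi$ and a vector $\vec\ell$ of positive
execution lengths. Until the final remark $\pi$ is fixed, and the jobs are
numbered in this order. Job $k$ runs at speed $s_k=w_k/\ell_k$, uses energy
$\ell_k s_k^\alpha=w_k^\alpha\ell_k^{1-\alpha}$, and completes at time
$C_k=\ell_1+\dots+\ell_k$. For a penalty vector $\vec q$, the energy cost and the
weighted completion time are
\[
  E(\vec\ell)=\sum_{k=1}^n w_k^\alpha\ell_k^{1-\alpha},
  \qquad
  F_{\vec q}(\vec\ell)=\sum_{j=1}^n q_jC_j=\sum_{k=1}^n \ell_k\,(q_k+\dots+q_n),
\]
and the \emph{social cost} is $A_{\vec q}=E+F_{\vec q}$. Player $i$ is charged an
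amount $b_i$ and seeks to minimize the cost $p_iC_i+b_i$.

\subsection{Desirable properties}

A mechanism is called
\begin{itemize}
\item \emph{truthful} if, whatever the others announce, $\hat p_i=p_i$ is the
  only announcement that minimizes the cost of player $i$;
\item \emph{$\beta$-budget-balanced} if its schedule $\vec\ell$ and its charges
  always satisfy $E(\vec\ell)\le\sum_i b_i\le\beta E(\vec\ell)$;
\item \emph{efficient for $\pi$} if its schedule at equilibrium minimizes
  $A_{\vec p}$ among the schedules with order $\pi$.
\end{itemize}

\section{Optimizing social cost}

We begin with the problem of an operator who knows the penalties. Its solution is
due to~\cite{V,DJV}; see also~\cite{MV}. The proof below gives the minimizer, its
uniqueness and its cost at once.

\begin{theorem}\label{thm:opt}
For every positive vector $\vec q$, the function $A_{\vec q}$ has a unique
minimizer $\vec\ell(\vec q)$. Its speeds are given by
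\begin{equation}\label{eq:speed}
  (\alpha-1)\,s_k^\alpha=q_k+\dots+q_n ,
\end{equation}
and its social cost is
\begin{equation}\label{eq:key}
  A_{\vec q}(\vec\ell(\vec q))=\alpha\,E(\vec\ell(\vec q)).
\end{equation}
\end{theorem}

\begin{proof}
Define $s_k$ by~\eqref{eq:speed}, and put $\ell_k=w_k/s_k$ and
$e_k=\ell_ks_k^\alpha$, so that $\ell_k(q_k+\dots+q_n)=(\alpha-1)e_k$. Every
length vector has the form $(t_1\ell_1,\dots,t_n\ell_n)$ with all $t_k>0$, and
\[
  A_{\vec q}(t_1\ell_1,\dots,t_n\ell_n)
  =\sum_k e_k\bigl(t_k^{1-\alpha}+(\alpha-1)\,t_k\bigr)
  \ \ge\ \alpha\sum_k e_k=\alpha E(\vec\ell).
\]
This is the arithmetic--geometric mean inequality for $t_k^{1-\alpha}$ and $t_k$
with weights $1/\alpha$ and $(\alpha-1)/\alpha$, the geometric mean being $1$.
Equality holds exactly when every $t_k$ equals $1$.
\end{proof}

Although we shall not need it, the reduction of~\cite[Theorem~1]{DJV} can be read
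off. Since $e_k=w_ks_k^{\alpha-1}$, the minimum is
$\alpha(\alpha-1)^{(1-\alpha)/\alpha}\sum_k w_k(q_k+\dots+q_n)^{(\alpha-1)/\alpha}$,
and $q_k+\dots+q_n$ is the completion time of job $k$ when processing times
$\vec q$ are run in reverse order at unit speed.\footnote{The constant agrees
with the proof in~\cite{DJV}. In the statement there, its exponent is printed
with the opposite sign.}

\section{Mechanism design problem}

The mechanism of~\cite{DJV} chooses $\pi$ independently of the announcements and
runs the schedule $\vec\ell(\vec{\hat p})$. As in that paper,
$\OPT(\vec{\hat p})=E(\vec\ell(\vec{\hat p}))$ denotes the \emph{energy} of this
schedule. Likewise, $\OPT(\vec{\hat p}_{-i})$ is the energy of the optimal
schedule when job $i$ is removed and the others keep their order; it is $0$ if no
job remains. The charge of player $i$ is
\begin{equation}\label{eq:charge}
  b_i=\alpha\,\OPT(\vec{\hat p})-\alpha\,\OPT(\vec{\hat p}_{-i})-\hat p_iC_i .
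\end{equation}
By~\eqref{eq:key}, the two multiples of $\alpha$ are the minimum social costs,
under the announced penalties, with and without player $i$. So $b_i$ is Clarke's
pivot payment, and the next proof is the classical one for such payments.

\subsection{Truthfulness}

The following is the main result of~\cite{DJV}.

\begin{theorem}\label{thm:truth}
For every $\alpha>1$ and every fixed order $\pi$, announcing $\hat p_i=p_i$ is a
strictly dominant strategy for each player $i$ under the
charges~\eqref{eq:charge}.
\end{theorem}

\begin{proof}
Fix the announcements of the other players, and let $\vec q$ be $\vec{\hat p}$
with its $i$-th entry replaced by $p_i$. By~\eqref{eq:key}, the cost of player
$i$ is
\begin{equation}\label{eq:align}
\begin{aligned}
  p_iC_i+b_i
  &=A_{\vec{\hat p}}(\vec\ell(\vec{\hat p}))+(p_i-\hat p_i)\,C_i
    -\alpha\,\OPT(\vec{\hat p}_{-i})\\
  &=A_{\vec q}(\vec\ell(\vec{\hat p}))-\alpha\,\OPT(\vec{\hat p}_{-i}).
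\end{aligned}
\end{equation}
Neither $\vec q$ nor the last term depends on $\hat p_i$. By
Theorem~\ref{thm:opt}, the cost is therefore smallest exactly when
$\vec\ell(\vec{\hat p})=\vec\ell(\vec q)$, which by~\eqref{eq:speed} happens
exactly when $\hat p_i=p_i$.
\end{proof}

If $\pi$ is drawn at random, independently of the announcements, the conclusion
holds for each draw and hence in expectation.

\subsection{Efficiency and overcharging}

Next we show that the mechanism is $(\alpha+1)$-budget-balanced. For the lower
bound, deleting a job replaces the expansion and the concavity estimate
of~\cite{DJV}. For the upper bound we use, as they do, that removing a player can
only lengthen the other jobs, and we finish by double counting.

\begin{theorem}\label{thm:budget}
For every fixed order and all positive announcements, each player pays at least
the energy used by their own job, and
\[
  \OPT(\vec{\hat p})\le\sum_i b_i\le(\alpha+1)\,\OPT(\vec{\hat p}).
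\]
\end{theorem}

\begin{proof}
Write $\vec\ell=\vec\ell(\vec{\hat p})$, $E=\OPT(\vec{\hat p})$ and
$E_{-i}=\OPT(\vec{\hat p}_{-i})$, and let $e_i$ be the energy of job $i$.

Delete job $i$ from the schedule and keep the other lengths. No job finishes
later, so the announced social cost falls by at least $e_i+\hat p_iC_i$.
By~\eqref{eq:key} it was $\alpha E$ before, and it is at least $\alpha E_{-i}$
afterwards. Hence $b_i\ge e_i$, and summing over $i$ gives the lower bound.

For the upper bound, rewrite~\eqref{eq:key} as
\begin{equation}\label{eq:pairs}
  (\alpha-1)E=\sum_j\hat p_jC_j=\sum_{k\le j}\ell_k\,\hat p_j .
\end{equation}
The same identity holds without job $i$. There the terms with $i\in\{k,j\}$ are
absent, and the other terms are no smaller, since by~\eqref{eq:speed} no speed
increases. So $(\alpha-1)(E-E_{-i})$ is at most the sum of the terms
$\ell_k\hat p_j$ of~\eqref{eq:pairs} with $i\in\{k,j\}$. Each term is counted for
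at most two values of $i$, which gives $\sum_i(E-E_{-i})\le2E$. Therefore
\[
  \sum_i b_i=\alpha\sum_i(E-E_{-i})-(\alpha-1)E\le(\alpha+1)E. \qedhere
\]
\end{proof}

Both constants are best possible already for two players, where
$\sum_i b_i=(\alpha+1)E-\alpha(E_{-1}+E_{-2})$. Take $\vec w=(1,\varepsilon)$ and
let $\varepsilon\to0$. For $\vec{\hat p}=(\varepsilon,\alpha-1)$, the triple
$(E,E_{-1},E_{-2})$ tends to $(1,0,0)$ and the total charge to $\alpha+1$. For
$\vec{\hat p}=(\alpha-1,\varepsilon)$, the triple tends to $(1,0,1)$ and the
total charge to $1$.

The inequalities of Theorem~\ref{thm:budget} are the ones established in the
proof of~\cite[Theorem~3]{DJV}. The statement there refers to the optimum social
cost, which must be understood as its energy part: in the second example the full
social cost tends to $\alpha$, and so exceeds the total charge.

\begin{corollary}
For a fixed order $\pi$, the only Nash equilibrium is $\vec{\hat p}=\vec p$, and
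the mechanism is efficient for $\pi$. At equilibrium the players' total cost,
charges included, lies between $1$ and $2$ times the minimum social cost for
$\pi$.
\end{corollary}

\begin{proof}
The first sentence follows from Theorems~\ref{thm:truth} and~\ref{thm:opt}. With
$E=\OPT(\vec p)$, the minimum social cost is $\alpha E$. The players' total cost
is $(\alpha-1)E+\sum_i b_i$, which lies between $\alpha E$ and $2\alpha E$ by
Theorem~\ref{thm:budget}.
\end{proof}

As $2<\alpha+1$, this implies the bound $\alpha+1$ of~\cite[Corollary~1]{DJV},
whether one counts the energy or the charges as the cost of running the machine.

\section{Final remark}

Equation~\eqref{eq:align} needs only that the lengths are optimal for the order
in use, and that the subtracted term does not depend on $\hat p_i$. Suppose that
the operator minimizes the announced social cost over orders as well as lengths,
both with and without player $i$. The player's cost is then still, up to a term
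independent of $\hat p_i$, the social cost of the chosen schedule under $\vec q$.
So the true announcement is still a best response to all announcements of the
others, and truthful play gives the optimum over all orders. This variant
requires an exact solution of the ordering problem. We claim no bound on its
running time or on its overcharging, since our double counting uses that the
remaining jobs keep their order.

\end{document}
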